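# A Folk Theorem for Linear Feedback Equilibria of Generic Underactuated LQ Nash Games with Many Symmetric Players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the stabilizing linear feedback Nash equilibria, symmetric or not, of a deterministic infinite horizon LQ game with $M$ symmetric players. Suppose that each player has fewer controls than states, that the data are generic, and that the initial states are bounded and have a nondegenerate limit distribution. Then, as $M\to\infty$, the limits of equilibrium mean trajectories with bounded costs are dense in the set of all feasible mean trajectories. Weak coupling does not prevent this. A converse, which needs only a positive definite state weight, shows that bounded cost limits solve the mean field equations when the response of the mean to a common initial displacement is $o(M)$. This order is sharp.

## 1. INTRODUCTION

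A mean field model is meant to describe the equilibria of a game with a large finite number $M$ of players. For the deterministic infinite horizon LQ game, Papavassilopoulos (Ref. 1) constructed symmetric linear feedback equilibria that converge as $M\to\infty$, under conditions on a nonsymmetric Riccati equation. He noted that nonsymmetric equilibria might also exist. We ask what can occur in the limit when they are admitted.

For finite horizon stochastic games, convergence of closed loop equilibria is proved in Refs. 2, 3, and the LQ case is analyzed in Ref. 4. Refs. 5, 6 treat LQ games without symmetry under monotonicity conditions, and Ref. 6 obtains uniqueness and convergence of the stationary solution among those with mean field scaling. Convergence can fail for ergodic costs if the strategies have memory (Ref. 7), and nonlinear feedback can produce a continuum of equilibria (Ref. 8). Stationary linear feedback is the usual restriction imposed to avoid such effects. With a common scalar state it leaves finitely many equilibria, some of which may be nonsymmetric (Refs. 9, 10).

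We show that in large games this restriction leaves the mean trajectory essentially arbitrary. Proposition 5, the main result, concerns players with fewer controls than states, whose initial states are bounded and have a nondegenerate limit distribution. It requires three algebraic assumptions, which hold generically (Proposition 7). It says that every feasible mean trajectory is arbitrarily close to a limit of exact equilibria with bounded gains, bounded individual costs and a uniform stability margin. This is the sense in which we speak of a folk theorem. In particular, equilibria exist for all large $M$ without any condition on the Riccati equation of Ref. 1, and they form sets of unbounded dimension.

Proposition 6 is the converse. It bounds the total influence of the players in an arbitrary equilibrium. Bounds with this purpose are known in games with noise (Refs. 3, 11), whereas ours is deterministic. Finally, Proposition 8 treats the scalar example of Ref. 1, under a sign condition and with suitably chosen initial states.

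## 2. PROBLEM STATEMENT

Player $i=1,\dots,M$, where $M\ge2$, has state $x_i\in R^n$ and control $u_i\in R^m$. A bar denotes an average over the players, and $z=\bar x$. The dynamics and costs are

$$\dot x_i=A_1x_i+A_2z+B_1u_i+B_2\bar u,\tag{1}$$

$$J_i=\frac12\int_0^\infty(x_i^TQx_i+u_i^Tu_i)\,dt,\qquad Q=Q^T>0.\tag{2}$$

Put $A=A_1+A_2$, $B=B_1+B_2$ and $w=1/M$. The pair $(A_1,B_1)$ is assumed stabilizable. Let $P>0$, $F_0$ and the stable matrix $A_0$ be given by

$$PA_1+A_1^TP+Q=PB_1B_1^TP,\qquad F_0=-B_1^TP,\qquad A_0=A_1+B_1F_0.\tag{3}$$

**Definition 1** Constant feedback laws $u_i=\mathbf F_ix$, with $x=(x_1,\dots,x_M)$, form an *equilibrium* if the closed loop is asymptotically stable and, from every initial state, no player can lower his cost by any locally square integrable control while the others keep their feedback laws. The *sensitivity* $\gamma$ of the equilibrium is the largest $L^2$ norm of $(z,\bar u)$ over initial states $x_1(0)=\dots=x_M(0)$ with $|x_1(0)|\le1$.

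**Definition 2** A pair $(z,\bar u)\in L^2(0,\infty)$ is *feasible* if $\dot z=Az+B\bar u$. It is a *mean field solution* if $\bar u=-B_1^Tp$, where $p\in L^2$ and

$$\frac d{dt}\begin{bmatrix}z\\p\end{bmatrix}=H\begin{bmatrix}z\\p\end{bmatrix},\qquad H=\begin{bmatrix}A&-BB_1^T\\-Q&-A_1^T\end{bmatrix}.\tag{4}$$

The limits found in Ref. 1 are mean field solutions. To state our assumptions, introduce the $n\times m$ rational matrices

$$\begin{aligned}\hat E(\lambda)&=(\lambda-A)^{-1}B,&\hat\Xi(\lambda)&=A_2\hat E(\lambda)+B_2,\\ \hat Y(\lambda)&=-(\lambda+A_0^T)^{-1}P\hat\Xi(\lambda),&\hat D(\lambda)&=(A_2+B_2F_0)\hat E(\lambda)-BB_1^T\hat Y(\lambda).\end{aligned}\tag{5}$$

**(A1)** $(A_1,B_1)$ is controllable, $B_1$ has rank $m$, and the minimal polynomial of $A_0$ has degree $n$. Every matrix that commutes with $A_0$ and maps $\operatorname{im}B_1$ into itself is a multiple of $I$.

**(A2)** The $2n$ rows of $\hat E$ and $\hat Y$ are linearly independent over the reals.

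**(A3)** $m<n$, and there is no constant $n\times n$ matrix $\Gamma\ne0$ such that $\Gamma\hat E(\lambda)u$ and $\hat D(\lambda)u$ are linearly dependent for all $\lambda$ and $u$.

**(A4)** The initial states are bounded uniformly in $i$ and $M$. Their empirical distributions converge weakly to a law $\mu$, with mean $z_0$, that is not concentrated on an affine hyperplane.

For $m=1$, (A1) is just controllability. Assumption (A2) implies that $(A,B)$ is controllable.

## 3. NASH SOLUTIONS

The players will react to a linear function $\eta$ of the current state, whose dynamics we prescribe in advance.

Let $d=n(k+1)$. Choose distinct negative numbers $\lambda_1,\dots,\lambda_d$, none an eigenvalue of $A$, and an $m\times d$ matrix $U$. Put $\Lambda=\operatorname{diag}(\lambda_j)$. A superscript $j$ denotes the $j$-th column of a matrix, and $e_j$ is the $j$-th coordinate row. Define $E^j=\hat E(\lambda_j)U^j$, and define $\Xi,Y,D$ in the same way. Then

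$$E\Lambda=AE+BU,\qquad \Xi=A_2E+B_2U,\qquad A_0^TY+Y\Lambda+P\Xi=0.\tag{6}$$

Suppose that $E$ has rank $n$, and let $\mathcal N=\ker E$. Take $d\times n$ matrices $V_0,\dots,V_k$ such that $EV_0=I$ and the columns of $V_1,\dots,V_k$ form a basis of $\mathcal N$. For $\delta>0$ and an $m\times n$ matrix $\Phi$, set

$$\omega=w/\delta,\qquad F=F_0+\delta\Phi,\qquad A_F=A_1+B_1F.$$

A *weight* is a matrix $W=\sum_{l=1}^kV_lg_l(A_F)$, where the $g_l$ are real polynomials of degree less than $n$. Define $S$ by $SV_l=V_lA_F$ for $l=0,\dots,k$. Then $SW=WA_F$ for every weight, and $ES=A_FE$.

Give player $i$ a weight $W_i$ and an $m\times d$ gain $N_i$, and consider the strategies

$$u_i=Fx_i+N_i\eta,\qquad \eta=V_0z+\delta\sum_{i=1}^MW_ix_i.\tag{7}$$

Note that $E\eta=z$. We impose the consistency conditions

$$FE+\bar N=U,\qquad \overline{W(B_1N+\Xi)}=\omega(I-V_0E)(\Lambda-S).\tag{8}$$

Let player $i$ add a function $v$ to his control. Then $\bar u=U\eta+wv$ and $\dot z=E\Lambda\eta+wBv$. Every player $l$ obeys

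$$\dot x_l=A_Fx_l+(B_1N_l+\Xi)\eta+wB_2v,$$

with the extra term $B_1v$ when $l=i$. Differentiating (7) and using (8) gives

$$\dot\eta=\Lambda\eta+\delta c_iv,\qquad c_i=W_iB_1+\bar WB_2+\omega V_0B.$$

Put $R_i=\delta N_i$, $\zeta=\eta/\delta$ and $y=(x_i,\zeta)$. Player $i$ faces the system $\dot y=\mathcal Ay+\mathcal Bv$, $u_i=\mathcal Fy+v$, where

$$\mathcal A=\begin{bmatrix}A_F&B_1R_i+\delta\Xi\\0&\Lambda\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B_1+\delta\omega B_2\\c_i\end{bmatrix},\quad \mathcal F=\begin{bmatrix}F&R_i\end{bmatrix}.\tag{9}$$

For stable $A_F$ his optimality condition is

$$\mathcal F+\mathcal B^TK=0,\quad\text{where}\quad K\mathcal A+\mathcal A^TK+\operatorname{diag}(Q,0)+\mathcal F^T\mathcal F=0.\tag{10}$$

**Proposition 1** Let $A_F$ be stable and let (8) hold. Suppose that, for every $i$, (10) holds and $(\Xi-\omega B_2R_i,\ \Lambda-c_iR_i)$ is detectable. Then (7) is an equilibrium, along which $\dot\eta=\Lambda\eta$, $z=E\eta$ and $\bar u=U\eta$. Every closed loop eigenvalue is an eigenvalue of $\Lambda$ or of $A_F$.

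**Proof** A closed loop eigenvector with $\eta\ne0$ yields an eigenvector of $\Lambda$, and one with $\eta=0$ yields an eigenvector of $A_F$. This gives stability.

The second block column of $\mathcal A-\mathcal B\mathcal F$ consists of $\delta(\Xi-\omega B_2R_i)$ and $\Lambda-c_iR_i$. Hence the system $\dot y=(\mathcal A-\mathcal B\mathcal F)y+\mathcal Bu_i$ is detectable from $x_i$. If $J_i<\infty$, then $x_i,u_i\in L^2$, and therefore $y\to0$. Completing the square with (10) gives $2J_i=y(0)^TKy(0)+\int_0^\infty|v|^2dt$. ●

We solve (8) and (10) by perturbation from $\delta=\omega=0$. By (3), $K-\operatorname{diag}(P,0)$ is the cost matrix, along $\dot y=\mathcal Ay$, of the integrand $|\delta\Phi x_i+R_i\zeta|^2+2\delta x_i^TP\Xi\zeta$. Dropping the index $i$, we obtain

$$K_{11}=P+O(\delta^2),\qquad K_{12}=\delta(Y+Y')+O(\delta^2),\qquad K_{22}=Z+O(\delta),$$

where $A_0^TY'+Y'\Lambda+\Phi^TR=0$ and $\Lambda Z+Z\Lambda+R^TR=0$.

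There will be two kinds of players. For an *ordinary* player the unknown is $N$, so that $R=\delta N$ and $K_{22}=O(\delta^2)$. We divide both blocks of $\mathcal F+\mathcal B^TK$ by $\delta$. For a *steering* player the unknown is $R$, and we divide only the first block by $\delta$. The resulting equations are analytic near $\delta=\omega=0$, where they become

$$\text{ordinary:}\qquad \Phi^T+Yc=0,\qquad N+B_1^TY=0,\tag{11}$$

$$\text{steering:}\qquad \Phi^T+(Y+Y')c=0,\qquad R+c^TZ=0.\tag{12}$$

Let $\mathcal W$ be the space of weights at $\delta=0$. Rows $f_1,\dots,f_s$ are called *free* if $W\mapsto(f_1W,\dots,f_sW)$ maps $\mathcal W$ onto $(R^{1\times n})^s$. By (A2) we can fix a row $y_0$ with $y_0\hat\Xi\not\equiv0$. Put $o_j=y_0\Xi(-\lambda_j-\Lambda)^{-1}$.

**Proposition 2** Assume (A1)–(A3). Given a feasible pair $(z^*,u^*)$ and $\varepsilon>0$, one can choose $\Lambda,U,V_0,\dots,V_k$ as above, with $d$ arbitrarily large and no $\lambda_j$ an eigenvalue of $A_0$, so that:

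**2.1** For some $\eta^\circ$ with $E\eta^\circ=z^*(0)$, the pair $(Ee^{\Lambda t}\eta^\circ,Ue^{\Lambda t}\eta^\circ)$ is within $\varepsilon$ of $(z^*,u^*)$ in $L^2$.

**2.2** For $j\ne l$, the rows of $Y$ together with $e_j,e_l,o_j$ are free.

**2.3** The map $X\mapsto(e_jXD^j)_j$ sends the $d\times n$ matrices with $EX=0$ onto $R^d$, and $e_jV_1D^j>0$ for every $j$.

**2.4** With $\Phi^T=-YV_1B$, the pair $(A_0^T,\Phi^T)$ is controllable.

**Proof** Call $(\lambda,u)$ allowed if $\lambda<0$, $\pm\lambda\notin\operatorname{spec}A$, $\lambda\notin\operatorname{spec}A_0$, $y_0\hat\Xi(-\lambda)\ne0$ and $\hat D(\lambda)u\ne0$. Since (A3) gives $\hat D\not\equiv0$, the allowed pairs are open and dense in $(-\infty,0)\times R^m$. All our pairs $(\lambda_j,U^j)$ will be allowed.

Choose $G$ with $A_G=A+BG$ stable. The map $(z,\bar u)\mapsto(z(0),\bar u-Gz)$ identifies the feasible pairs with $R^n\times L^2$. If a functional $(a,\psi)$ annihilates all allowed modes $(\hat E(\lambda)u,u)e^{\lambda t}$, then

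$$a(\lambda-A_G)^{-1}B+\int_0^\infty e^{\lambda t}\psi(t)^Tdt=0$$

in the left half plane. The integral is holomorphic there, and all poles of the first term lie there. So both terms vanish, and $a=0$, $\psi=0$. The allowed modes therefore span a dense subspace. The finitely many conditions on $z(0)$ can be met exactly within it, and a small perturbation makes the exponents distinct. This gives 2.1.

We now add modes, which receive zero coefficients in $\eta^\circ$.

- Take a basis $u_1,\dots,u_m$ of $R^m$ with $\hat Du_a\not\equiv0$, and use each $u_a$ with $2n+3$ exponents.
- Linear dependence of $\Gamma E^j$ and $D^j$ is a linear condition on $\Gamma$. By (A3), finitely many such conditions force $\Gamma=0$. Add the corresponding modes.
- Add modes until $d=n(k+1)$ with $k\ge n+4$.

The rows of $E$ and $Y$, together with $e_j,e_l,o_j$, are now independent. Indeed, a relation among them gives a rational row

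$$a\hat E(\lambda)+b\hat Y(\lambda)+t\,y_0\hat\Xi(\lambda)/(-\lambda_j-\lambda)$$

whose product with each $u_a$ has at least $2n+1$ zeros. Its numerator has degree at most $2n$, so it vanishes identically. The pole at $-\lambda_j$ gives $t=0$, and (A2) gives $a=b=0$. The coefficients of $e_j,e_l$ then vanish too. In particular $E$ has rank $n$, and the rows in 2.2 are independent on $\mathcal N$.

Suppose that $\sum_j\varphi_je_jXD^j=0$ whenever $EX=0$. Then $\varphi_jD^j=\Gamma E^j$ for some $\Gamma$ and all $j$. Hence $\Gamma=0$ and $\varphi=0$, which is the surjectivity in 2.3. The matrices $V_1$ satisfying the inequalities in 2.3 thus form a nonempty open set. Since $YV_1$ ranges over all $n\times n$ matrices as $V_1$ ranges over $\mathcal N^n$, a generic member of this set has rank $n$ and satisfies 2.4.

Fix such a $V_1$. Given a family $f_1,\dots,f_{n+3}$ as in 2.2, take dual vectors $v_a\in\mathcal N$ and a cyclic row $\chi$ for $A_0$. The choice $V_{a+1}=v_a\chi$ makes this family free. Freeness of each family, and the basis property of $V_1,\dots,V_k$, are therefore nonempty Zariski open conditions on $(V_2,\dots,V_k)$. A generic choice satisfies all of them. ●

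Fix these choices, with $\Phi$ as in 2.4. We construct solutions of (12) for $\bar W=V_1$. For a set $J$ of one or two indices, put

$$\theta_J(s)=\prod_{j\in J}\frac{s+\lambda_j}{s-\lambda_j}=1+\sum_{j\in J}\frac{\rho_j}{s-\lambda_j}.$$

The residues $\rho_j$ depend on $J$ and are nonzero. For $J=\{j\}$, $\rho_j=2\lambda_j$.

A *type* consists of $J$, a unit vector $\beta\in R^m$ and a weight $W\in\mathcal W$ such that $c=WB_1+V_1B_2$ satisfies, for some scalars $\sigma_j$,

$$e_jc=\sigma_j\beta^T\quad(j\in J),\qquad Yc=-\Phi^T+\big(I-\theta_J(-A_0^T)\big)\Phi^T\beta\beta^T.\tag{13}$$

It is *admissible* if $\sigma_j\ne0$ and $o_jc\beta\ne0$ for all $j\in J$. By 2.2, the types with given $(J,\beta)$ form a nonempty affine space. On it the $\sigma_j$ vary independently, and the admissible types are open and dense. For an admissible type set

$$R=\sum_{j\in J}\frac{\rho_j}{\sigma_j}\,\beta e_j.\tag{14}$$

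Its *moment* is $(R,cR)\in R^{m\times d}\times\mathcal N^d$. The $j$-th diagonal entry of $cR$ is $\rho_j$ for $j\in J$, and zero otherwise.

**Proposition 3**

**3.1** An admissible type solves (12). The derivative of $R+c^TZ$ with respect to $R$ is invertible there, and $(\Xi,\Lambda-cR)$ is detectable.

**3.2** Let $f_1,\dots,f_s$ be free. Suppose that a row $f$ satisfies $fWB_1=0$ for every $W\in\mathcal W$ with $f_1WB_1=\dots=f_sWB_1=0$. Then, on $\mathcal N$, $f$ is a linear combination of the $f_a$.

**3.3** Let $\varphi$ be a linear functional on $R^{m\times d}\times\mathcal N^d$ which, for each $(J,\beta)$, is bounded below on the moments of the admissible types. Then $\varphi(R,X)=\sum_j\varphi_je_jX^j$ for some scalars $\varphi_j$.

**Proof** For 3.1, formula (14) gives $Y'c=(\theta_J(-A_0^T)-I)\Phi^T\beta\beta^T$, so the first equation of (12) follows from (13). The $j$-th column of $R+c^TZ$ is $\theta_J(-\lambda_j)R^j=0$. Also

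$$\det(s-\Lambda+cR)=\det(s-\Lambda)\,\theta_J(s).\tag{15}$$

Thus $\Lambda-cR$ has the eigenvalues $-\lambda_j$ for $j\in J$ and $\lambda_l$ for $l\notin J$. No two of them sum to zero.

A variation $(R',Z')$ with $R'+c^TZ'=0$ satisfies $(\Lambda-cR)^TZ'+Z'(\Lambda-cR)=0$. Hence $Z'=0$ and $R'=0$. The eigenvector of $\Lambda-cR$ for $-\lambda_j$ is $(-\lambda_j-\Lambda)^{-1}c\beta$. The row $y_0\Xi$ maps it to $o_jc\beta\ne0$, which proves detectability.

For 3.2, the set of weights with all $f_aW=0$ is invariant under right multiplication by $A_0$. On this set $fWA_0^rB_1=0$ for all $r$, so $fW=0$ by controllability. Consequently $fW=\sum_af_aWT_a$ on $\mathcal W$, for unique matrices $T_a$. Replacing $W$ by $WA_0$ shows that each $T_a$ commutes with $A_0$. By freeness and the hypothesis, every row annihilating $B_1$ annihilates $T_aB_1$. Thus $T_a$ preserves $\operatorname{im}B_1$, and it is scalar by (A1). The columns of the weights span $\mathcal N$, and 3.2 follows.

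For 3.3, write $\varphi(R,X)=\sum_j(\alpha_jR^j+f_jX^j)$. Its value at a moment is

$$\sum_{j\in J}\frac{\rho_j}{\sigma_j}(\alpha_j+f_jc)\beta.$$

Since $\sigma_j$ can approach zero from either side, boundedness below forces

$$(\alpha_j+f_jc)\beta=0\quad\text{for all types with }j\in J\text{ and }\sigma_j=0.\tag{16}$$

Take $J=\{j\}$ and subtract two instances of (16). We get $f_jWB_1\beta=0$ whenever $e_jWB_1=0$ and $YWB_1=0$. This holds for all $\beta$, so 3.2 gives $f_j=\varphi_je_j+b_jY$ on $\mathcal N$, for some row $b_j$. Now (13) and (16) give

$$\alpha_j=b_j\theta_J(-A_0^T)\Phi^T\qquad\text{for every }J\ni j.$$

Comparing $J=\{j\}$ with $J=\{j,l\}$, we find

$$b_j\theta_{\{j\}}(-A_0^T)(\lambda_l+A_0^T)^{-1}\Phi^T=0\qquad\text{for all }l\ne j.$$

There are at least $n$ such values $\lambda_l$, so 2.4 implies $b_j\theta_{\{j\}}(-A_0^T)=0$. The last matrix is invertible because $\lambda_j\notin\operatorname{spec}A_0$. Hence $b_j=0$ and $\alpha_j=0$. ●

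We now divide the players into finitely many classes, with a common weight and gain in each class. Ordinary class $r$ has $p_rM$ members, and steering class $\tau$ has $\delta\pi_\tau M$ members. Thus $\bar W=\sum p_rW_r+\delta\sum\pi_\tau W_\tau$. Let $\xi_r,\xi_\tau$ be the sums of the initial states in the classes, divided by $M$. Conditions (8) become

$$FE+\sum p_rN_r+\sum\pi_\tau R_\tau=U,\tag{17}$$

$$\sum p_rW_r(B_1N_r+\Xi)+\sum\pi_\tau W_\tau(B_1R_\tau+\delta\Xi)=\omega(I-V_0E)(\Lambda-S).\tag{18}$$

We also require

$$\sum W_r\xi_r+\sum W_\tau\xi_\tau=\omega(I-V_0E)\eta^\circ,\tag{19}$$

which says that $\eta(0)=\eta^\circ+V_0(z(0)-E\eta^\circ)$.

The *class system* consists of (17)–(19) and the rescaled condition (10) for each class. Equations (18) and (19) take values in $\mathcal N^d$ and $\mathcal N$. The unknowns are $\Phi$, $V_1$, and the polynomials and gain of each class. The parameters are $\delta,\omega,p,\pi,\xi,\eta^\circ$. The size of this system does not depend on $M$.

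Under (A4), partition $R^n$ into finitely many $\mu$-continuity sets $C_r$ of positive mass whose barycenters affinely span $R^n$. For example, take small balls around $n+1$ affinely independent points of the support, together with the remainder. Merge the remainder with one of the balls if it has mass zero.

**Proposition 4** Assume (A1)–(A4). Let $\delta=\omega=0$, $p_r=\mu(C_r)$, $\xi_r=\int_{C_r}x\,d\mu$ and $\xi_\tau=0$. For suitable finitely many $\pi_\tau>0$, the class system has a solution at which its Jacobian with respect to the unknowns is onto. The steering classes of this solution are admissible types.

**Proof** *Step 1: the initial condition.* Let $\mathcal W_0=\{\Delta\in\mathcal W:Y\Delta B_1=0\}$. The vectors $\Delta x$, with $\Delta\in\mathcal W_0$ and $x\in R^n$, span $\mathcal N$. Indeed, by 3.2 a functional annihilating them has the form $bY$. By 2.2, $Y\Delta$ can be any matrix annihilating $B_1$. Since $m<n$, this forces $b=0$.

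For each $x$ there are scalars $t_r$ with $\sum p_rt_r=0$ and $\sum t_r\xi_r=x$. Therefore the map

$$(\Delta_r)\mapsto\sum\Delta_r\xi_r,\qquad \Delta_r\in\mathcal W_0,\quad \sum p_r\Delta_r=0,\tag{20}$$

is onto $\mathcal N$. Choose a preimage of $-V_1z_0$, and set $W_r=V_1+\Delta_r$ and $N_r=-B_1^TY$. Then $\bar W=V_1$, and (11) and (19) hold.

*Step 2: the consistency conditions.* Add $\bar WB_2$ times (17) to (18). With $\Omega=U-F_0E+B_1^TY$, the two equations become

$$\sum_\tau\pi_\tau(R_\tau,c_\tau R_\tau)-(\Omega,-V_1D)=0.\tag{21}$$

Let $\varphi\ne0$ be nonnegative on all moments. It has the form given in 3.3. The types with $J=\{j\}$ give $2\lambda_j\varphi_j\ge0$, so $\varphi_j\le0$. By 2.3, $\varphi(\Omega,-V_1D)>0$. Hence $(\Omega,-V_1D)$ is an interior point of the convex cone generated by the moments.

At each admissible type, consider the derivatives of the moment as $W$ varies subject to (13), with $(J,\beta)$ fixed. Let $\mathcal T$ be the span of all these derivatives. Select finitely many types whose derivatives already span $\mathcal T$, and give them small positive masses. By the interior property, finitely many further types complete them to a solution of (21).

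*Step 3: the Jacobian of (11) and (12) is onto.* Their second equations are controlled by $N_r$ and $R_\tau$, by 3.1. Without disturbing these, we control the first equations of (11) by varying $\Phi$ and by varying the $W_r$ with $\bar W$ fixed. Finally, we control the first equation of (12) by varying $W_\tau$ with the rows $e_jc_\tau$, $j\in J$, fixed. This last variation disturbs no other equation of (11) or (12). The required variations of the weights exist by 2.2.

*Step 4: the remaining equations.* It suffices to control (19) and (21) along curves that preserve (11) and (12). The variations (20) control (19) and leave (21) unchanged.

Suppose that a functional $\varphi$ annihilates all the resulting derivatives of the left side of (21). Moving the steering types in their affine spaces shows that $\varphi$ annihilates $\mathcal T$. For fixed $(J,\beta)$, its value on the moments is then a locally constant rational function, hence a constant. So $\varphi$ has the form given in 3.3.

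Now move $V_1$ in any direction $X$ with $EX=0$. Keep $\Phi^T=-YV_1B$ and $\bar W=V_1$, and adjust the polynomials so that (11) and (13) remain true with the same $J,\beta,\sigma_j$. This can be done smoothly, because these linear conditions have full row rank by 2.2. The diagonals of the $c_\tau R_\tau$ do not change. Thus $\sum_j\varphi_je_jXD^j=0$ for all such $X$, and $\varphi=0$ by 2.3. ●

We can now state the main result.

**Proposition 5 (Folk theorem)** Assume (A1)–(A4). Let $(z^*,u^*)$ be any feasible pair with $z^*(0)=z_0$, let $\varepsilon>0$, and let $\nu$ be a positive integer. There are a feasible pair $(z^\circ,u^\circ)$ within $\varepsilon$ of it in $L^2$, with $z^\circ(0)=z_0$, and an equilibrium for every sufficiently large $M$, such that:

**5.1** $(z,\bar u)\to(z^\circ,u^\circ)$ in $L^2$ as $M\to\infty$.

**5.2** The costs $J_i$ and the gains $\partial u_i/\partial x_l$ are bounded uniformly in $i,l,M$. The closed loop eigenvalues stay in a compact subset of the open left half plane.

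**5.3** The sensitivity is at most $\varepsilon M$.

Moreover, for every sufficiently large $M$ the set of equilibria contains a homeomorphic copy of a $\nu$-dimensional ball.

**Proof** Apply Proposition 2 with $d-n\ge\nu$, and let $(z^\circ,u^\circ)$ be the pair in 2.1. By Proposition 4 and the implicit function theorem, the class system has a solution that depends continuously on the parameters in a neighborhood of their values there. Shrink the neighborhood so that $A_F$ is stable and the detectability conditions of Proposition 1 hold. This is possible by 3.1 for the steering classes, and because $\Lambda$ is stable for the ordinary ones.

Put any $\lfloor\delta\pi_\tau M\rfloor$ players in steering class $\tau$. Assign each remaining player to the class $r$ for which $x_i(0)\in C_r$. By (A4), the resulting parameters differ from those of Proposition 4 by $O(\delta)$, plus terms that vanish as $M\to\infty$ for fixed $\delta$. Fix $\delta>0$ small. For all large $M$ the parameters lie in the neighborhood, and Proposition 1 gives an equilibrium.

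By (19), $\eta(0)\to\eta^\circ$, which proves 5.1. Since $\delta$ is fixed, the $N_i$ and $W_i$ are uniformly bounded. Then 5.2 follows from (7), the equation $\dot x_i=A_Fx_i+(B_1N_i+\Xi)\eta$ and Proposition 1.

A common initial state $x_0$ gives $\eta(0)=(V_0+\delta M\bar W)x_0$. Hence $\gamma\le C(1+\delta M)$, with $C$ independent of $\delta$ and $M$. This gives 5.3 if $\delta$ was chosen small enough.

Finally, let $\eta^\circ$ vary in a small closed ball of the affine space $E\eta^\circ=z_0$. The equilibrium depends continuously on $\eta^\circ$. Different values give different functions $\bar u$ from the same initial state, because the $\lambda_j$ are distinct and $U^j\ne0$. So they give different equilibria. ●

**Comment 1** Equation (15) explains why a steering player accepts his role. If he stopped using his feedback, the modes $\lambda_j$, $j\in J$, would move to approximately $-\lambda_j$. The coupling, however weak, would pass this instability to his own state. His gain (14) is the classical minimum energy feedback that reflects unstable poles (Ref. 12). A fraction of order $\delta$ of the players thus applies controls of order $1/\delta$, which is enough to move the mean. The others nearly use the law $F_0x_i-B_1^TY\eta$, which is the best response to an exogenous mean.

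We turn to the converse, which uses none of (A1)–(A4).

**Proposition 6**

**6.1** For any equilibrium and initial state, put $p(t)=\int_0^\infty e^{A_0^Ts}(Qz+F_0^T\bar u)(t+s)\,ds$. Then

$$\sup_{t\ge0}|\bar u(t)+B_1^Tp(t)|^2\le C\,\frac{1+\gamma}{M}\,\bar J,$$

where $C$ depends only on $A_1,A_2,B_1,B_2,Q$.

**6.2** Consider equilibria and initial states with $M\to\infty$, $\gamma=o(M)$ and bounded average cost $\bar J$. Then $(z,\bar u)$ is bounded in $L^2$, and each of its weak limit points is a mean field solution.

**Proof** Write (1) as $\dot x=\mathbf Ax+\sum\mathbf B_iu_i$. Let $\mathbf A_c$ be the closed loop matrix, let $\mathbf Q=I\otimes Q$, and write $J_i=\frac12x(0)^TK_ix(0)$. The first order condition of player $i$ is $\mathbf F_i=-\mathbf B_i^TK_i$. The sum $\mathbf K=\sum K_i$ satisfies

$$\mathbf K\mathbf A_c+\mathbf A_c^T\mathbf K+\mathbf Q+\sum K_i\mathbf B_i\mathbf B_i^TK_i=0.\tag{22}$$

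Also $\mathbf K\ge\mathbf K_*>0$, where $\mathbf K_*$ is the Riccati solution for the minimization of $\sum J_i$.

Put $T=\sum\operatorname{tr}\mathbf B_i^TK_i\mathbf B_i$, so that $\operatorname{tr}\mathbf A_c=\operatorname{tr}\mathbf A-T$. Multiply (22) by $\mathbf K^{-1}$, take the trace, and use $K_i\mathbf K^{-1}K_i\le K_i$. This gives

$$T\le2\operatorname{tr}\mathbf A+\operatorname{tr}\mathbf K_*^{-1}\mathbf Q=\sum\operatorname{tr}\mathbf B_i^T\mathbf K_*\mathbf B_i=(M-1)t_1+t_2.\tag{23}$$

The first equality follows from the Riccati equation for $\mathbf K_*$. For the second, use an orthonormal basis of $R^M$ whose first vector is constant. The joint minimization splits into $M-1$ problems with data $(A_1,B_1,Q)$ and one with data $(A,B,Q)$. Thus $t_1=\operatorname{tr}B_1^TPB_1$, and $t_2$ is the corresponding number for $(A,B,Q)$.

Let $f_i=(Q^{1/2}x_i,u_i)$. Let $h_{li}(t)$ be the matrix response of $f_l$ to the initial states given by the columns of $\mathbf B_i$. Then $\sum\|h_{ii}\|^2=T$, in the $L^2$ Frobenius norm. Put

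$$h_0(t)=\begin{bmatrix}Q^{1/2}\\F_0\end{bmatrix}e^{A_0t}B_1.$$

For every decaying trajectory $f=(Q^{1/2}x,u)$ of $\dot x=A_1x+B_1u$, differentiation of $e^{A_0^Tt}Px$ gives $\int_0^\infty h_0^Tf\,dt=B_1^TPx(0)$. In particular $\|h_0\|^2=t_1$.

Compute the block trace $\sum h_{ii}$ in the same orthonormal basis. The constant vector contributes the response $h_*$ of $\bar f$ to the common initial state $B$, so $\|h_*\|\le C\gamma$. Each of the other vectors contributes a trajectory of $\dot x=A_1x+B_1u$ starting at $B_1$. Hence $\sum\langle h_0,h_{ii}\rangle=(M-1)t_1+\langle h_0,h_*\rangle$. Together with (23), this yields

$$\sum_{i=1}^M\|h_{ii}-h_0\|^2\le t_1+t_2-2\langle h_0,h_*\rangle\le C(1+\gamma).\tag{24}$$

The first order condition reads $u_i(t)=-\int_0^\infty h_{ii}(s)^Tf_i(t+s)\,ds$. On the other hand, $B_1^Tp(t)=\int_0^\infty h_0(s)^T\bar f(t+s)\,ds$. Averaging over $i$ and applying the Cauchy–Schwarz inequality with (24) proves 6.1.

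In 6.2, the bound on $\bar J$ bounds $(z,\bar u)$ in $L^2$. A weak limit is feasible and, by 6.1, satisfies $\bar u=-B_1^Tp$. Then $-\dot p=A_0^Tp+Qz+F_0^T\bar u=A_1^Tp+Qz$, which gives (4). ●

**Comment 2** Propositions 5 and 6 locate the threshold for the validity of the mean field model. Under (A1)–(A4) and with bounded costs, sensitivity $o(M)$ allows only mean field solutions in the limit. Sensitivity at most $\varepsilon M$, for any $\varepsilon>0$, allows a dense set of feasible trajectories starting at $z_0$.

It remains to show that the algebraic assumptions are generic.

**Proposition 7**

**7.1** Suppose that (A1) holds, $A_0$ has distinct eigenvalues, $B_2=0$, and $A_2=vg$ for a column $v\notin\operatorname{im}B_1$ and a row $g$. Suppose that $(A,B)$ and $(A_0^T,Pv)$ are controllable, and that at every eigenvalue $s$ of $-A_0$, $\hat E$ is regular and $g\hat E(s)\ne0$. Then (A2) and (A3) hold.

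**7.2** For $1\le m<n$, (A1)–(A3) hold on an open dense set of full measure of the data $(A_1,B_1,Q,A_2,B_2)$ with $Q>0$.

**Proof** In 7.1, $\hat Y=-(\lambda+A_0^T)^{-1}Pv\,g\hat E$. For a row $b\ne0$, $b\hat Y$ has a pole at an eigenvalue of $-A_0$, where $\hat E$ has none. Together with the controllability of $(A,B)$, this gives (A2).

Next, $\hat D=\chi\,g\hat E$, where $\chi(\lambda)=v+B_1B_1^T(\lambda+A_0^T)^{-1}Pv$. The controllability assumptions imply that $\chi$ has $n$ distinct poles. Choose a row $b$ with $bB_1=0$ and $bv=1$, so that $b\chi=1$.

If $\Gamma\ne0$ violated (A3), then for generic $u$ the vector $\psi=\det(\lambda-A)\Gamma\hat Eu$ would be a nonzero polynomial of degree less than $n$, parallel to $\chi$. Then $\chi=\psi/(b\psi)$ would have fewer than $n$ poles, a contradiction.

For 7.2, the data with $(A_1,B_1)$ stabilizable form an open set of full measure. This set is connected, since shifting $A_1$ to the left joins each pair to one with $A_1$ stable. On it $P$ is analytic. After clearing denominators, each assumption says that some matrices with analytic entries have the largest possible rank. For the last part of (A1), the relevant linear system is $TA_0=A_0T$, $TB_1=B_1T'$, whose solutions must be the multiples of $(I,I)$. So one example suffices.

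Take $A_1$ diagonal with distinct negative entries. Let $B_1$ consist of $I_m$ above $n-m$ rows of ones. A matrix commuting with $A_1$ is diagonal, and if it preserves $\operatorname{im}B_1$ it is scalar. For small $Q$, $A_0$ is close to $A_1$, so (A1) holds. Now 7.1 applies with generic $v$ and small generic $g$. ●

## 4. TWO EXAMPLES

Consider first double integrators whose positions are coupled through the mean position:

$$A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad A_2=\begin{bmatrix}a&0\\0&0\end{bmatrix},\quad B_2=0,\quad Q=I.$$

The characteristic polynomial of $H$ is $\lambda^4-a\lambda^3-\lambda^2+a\lambda+1$. Its real part is positive on the imaginary axis, so for every $a$ it has two roots in each open half plane, as it does for $a=0$. A decaying solution of (4) is determined by the mean position, which obeys the second order equation with the two stable roots. Thus there is exactly one mean field solution for each $z_0$.

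The eigenvalues of $A_0$ are $(-\sqrt3\pm i)/2$. With $v=(1,0)^T$ and $g=(a,0)$ we have $g\hat E=a/(\lambda(\lambda-a))$, so 7.1 applies. Hence Proposition 5 holds for every $a\ne0$, however small, and all initial states satisfying (A4). For $a=0$ the players are independent and the equilibrium is unique.

The second example is the scalar game of Ref. 1, in which (A3) fails.

**Proposition 8** Let $n=m=1$, $A_1=a_1$, $A_2=a$, $B_1=1$, $B_2=b\ne-1$ and $Q=q>0$. Suppose that

$$a(aa_1+bq)>0.$$

Then there are uncountably many equilibria for all large $M$. Moreover, each pair in a dense set of feasible pairs is, for all large $M$, the mean trajectory of some equilibrium from suitably chosen initial states. These initial states and the costs are bounded uniformly in $i$ and $M$.

**Proof** Put $\alpha=\sqrt{a_1^2+q}$, and normalize $U$ so that $E^j=1$. Then

$$Y^j=\frac{P\,(a+b(\lambda_j-a_1))}{(1+b)(\alpha-\lambda_j)},\qquad D^j=-\frac{a(\lambda_j+a_1)+bq}{\alpha-\lambda_j}.$$

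Assumption (A1) is clear. Assumption (A2) holds because $P(a+b(\alpha-a_1))=a\alpha+aa_1+bq\ne0$. The expression for $D^j$ changes sign at $-a_1-bq/a<0$. Use exponents on both sides of this point, numbered so that $D^1D^2<0$ and $\partial(\lambda_1/D^1)/\partial\lambda_1\ne0$. There is then a $V_1$ with $EV_1=0$ and all $e_jV_1D^j>0$. The proof of Proposition 2 gives all its other conclusions except the surjectivity in 2.3, and Proposition 3 is unchanged.

Drop (19), and use one ordinary class with weight $V_1$. Steps 2–4 in the proof of Proposition 4 give a solution of (21). The derivatives obtained there fill the kernel of the single functional with $\varphi_j=1/D^j$. For any admissible types and any $V_1$, this functional takes on the left side of (21) the value

$$\Psi(\pi,\lambda)=\sum_\tau\pi_\tau\sum_{j\in J_\tau}\rho_j/D^j.$$

We may assume that $\partial\Psi/\partial\lambda_1\ne0$. Otherwise add two classes with $J=\{1\}$ and $J=\{2\}$, with small positive masses in the ratio that keeps $\Psi=0$. This changes the derivative by a nonzero amount. The error in (21) lies in $\ker\varphi$, so the implicit function theorem removes it by small changes of $V_1$ and of the types.

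Now include $\lambda_1$ among the unknowns, which does not change $E$ or $\mathcal N$. The Jacobian becomes onto, and equilibria follow as in Proposition 5.

Put $X_i=(N_i+\Xi)(\Lambda-A_F)^{-1}$ and $T=V_0\bar X+\delta\sum W_iX_i$. By (6) and (8), $T\Lambda-ST=\Lambda-S$. The spectra of $\Lambda$ and $S$ are disjoint, so $T=I$. The bounded initial states $x_i(0)=X_i\eta^\circ$ therefore give $\eta(0)=\eta^\circ$, and the mean trajectory is the pair in 2.1. The costs are bounded as in 5.2.

Since $T=I$, every $\lambda_j$ is a closed loop eigenvalue. Treating $\lambda_2$ as a further parameter gives uncountably many equilibria. ●

## 5. CONCLUSIONS

For generic underactuated players with dispersed initial states, stationary linear feedback and closed loop stability do not single out the mean field solution. Given bounded costs, a sensitivity of order $o(M)$ does, and this order cannot be improved.

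The number of players required in Proposition 5, and its cost bound, depend on the data, the target and the tolerance. We have not estimated them. We also do not claim that the equilibria are limits of finite horizon ones. The folk theorem remains open for fully actuated players with $n\ge2$, and for the scalar game with $a(aa_1+bq)\le0$.
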